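# Safety–Distortion Limits of Input Filtering for Stable Linear Plants under Actuator Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter in front of the actuators can keep a plant safe when the control signal is hijacked, at the price of distorting that signal. We study the largest factor by which a given distortion can shrink the attacker's reachable set. The plants are linear, stable, of order $n$ and initially at rest, and the constraints are centered ellipsoids. The distortion $\gamma<1$ is the $L_2$ gain of the change made to the input. A static gain achieves at most the factor $1/(1-\gamma)$. Against non-stealthy attacks, we prove that the best factor over all such plants and all causal filters, including nonlinear and time-varying ones, is $1+n/\log(1/\gamma)$ up to universal constants. For linear time-invariant filters of any order, against stealthy or non-stealthy attacks, it is at most $23\sqrt n+5n\gamma/(1-\gamma)$. This bound is attained up to a constant when $\gamma\ge n^{-1/2}$, and up to $O(\log(2/\gamma))$ in general. We also obtain a sharp $L_p$ version of the Boyd–Doyle comparison of peak and RMS gains.

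## I. Introduction

Control loops that are closed over communication networks expose their actuators to anyone who gains access to the network or the controller [2]. Set-theoretic methods respond by making dangerous states unreachable, whatever signal is injected. They include controller redesign [3] and static limits on the control signal [4], [5].

Escudero, Murguia, Massioni and Zamaï [1] proposed to replace static limits by a dynamic filter that is close to the identity in $H_\infty$ norm. They synthesize a Linear Time-Invariant (LTI) filter of the plant's order from Linear Matrix Inequalities (LMIs). Later work treats combined sensor and actuator attacks [6], secondary controllers with secure sensors [7], and peak-to-peak analysis of sensor attacks [8]. Nonlinear safety filters are studied in [9], [10]. In classical control, mixed $\ell_1/H_\infty$ problems can be approximated numerically for a given plant [11], and nonlinear controllers can outperform linear ones in peak gain [12]. To our knowledge, the question behind [1] has not been answered: how much less restrictive than a static limit can a filter be?

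In this manuscript, we answer it for stable linear plants that start at rest, with centered ellipsoidal constraints. The table gives the largest factor, over all plants of order $n$, by which distortion $\gamma\le1/2$ can shrink the reachable set. The last three entries hold up to universal constants.

| Filters | Attacks | Largest factor |
|---|---|---|
| Static gains | stealthy or not | $1/(1-\gamma)$ |
| LTI of order $n$, as in [1] | stealthy or not | $1+n\gamma$ |
| LTI of any order | stealthy or not | between $1+n\gamma+\sqrt n/\log(1/\gamma)$ and $n\gamma+\sqrt n$ |
| All causal filters | non-stealthy | $1+n/\log(1/\gamma)$ |

At $\gamma=1/n$, the last three classes thus achieve the factors $1$, $\sqrt n$ and $n$, up to constants and a logarithm. The upper bounds in the first two rows follow quickly from a classical inequality [13], [14]. Our main results are the last two rows, where no bound on the order of the filter is available. Each upper bound there rests on a new attack construction.

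Section II states the problem. Section III builds the attacks, and Section IV proves the main theorem. Section V gives a plant on which a nonlinear filter needs exponentially less distortion than any LTI filter.

***Notation:*** $|\cdot|$ is the Euclidean or spectral norm, $\|\cdot\|_p$ is the $L_p$ norm, and $\hat g$ is the Laplace transform of $g$. We write $a_+=\max(a,0)$ and $\operatorname{sat}(v)=v/\max(1,|v|)$. LTI systems are stable, proper and finite-dimensional. The $L_p$ gain of $G$ is $\|G\|_{p\to p}$.

## II. Problem Formulation

### A. System Dynamics

The plant is
$$\dot x=Ax+Bu_p,\qquad x(0)=0,\tag{1}$$
with $x\in\mathbb R^n$, $u_p\in\mathbb R^m$, $A$ Hurwitz and $(A,B)$ controllable. The signal $u_c$ received from the network lies in a centered ellipsoid. We choose input coordinates in which this constraint is $|u_c(t)|\le1$, and we measure distortion in these coordinates.

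### B. Adversarial Capabilities

The safe set and the normal operation set are the possibly degenerate ellipsoids
$$X_s=\{x:|Cx|\le1\},\qquad X_o=\{x:|Hx|\le1\}.$$

**Definition 1 (Attacks).** An attack is a measurable signal with $|u_c(t)|\le1$ for $t\ge0$. It is *stealthy* if the resulting state lies in $X_o$ for all $t\ge0$. The *non-stealthy case* is $H=0$, in which every attack is allowed.

### C. Safety-Preserving Filters

**Definition 2 (Filter and Distortion).** A filter is a causal map $F$ from attacks $u_c$ to locally square-integrable inputs $u_p$. It has distortion at most $\gamma$ if
$$\|u_p-u_c\|_{L_2[0,T]}\le\gamma\|u_c\|_{L_2[0,T]}\quad\text{for all }u_c\text{ and }T.$$

For an LTI filter starting at rest, this is the constraint $\|F-I\|_{H_\infty}\le\gamma$ of [1]. As in [1], the amplitude of $u_p$ is not constrained. Since (1) is deterministic, the definition includes filters that read the true plant state in a well-posed loop.

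**Definition 3 (Reachable Set).** $\mathcal R(F)$ is the closure of the set of plant states reached by stealthy attacks through $F$. Its radius is $r(F)=\sup_{x\in\mathcal R(F)}|Cx|$. The filter is *safe* if $r(F)\le1$.

Thus $r(I)$ is the factor by which the unfiltered reachable set overflows the safe set.

**Problem 1.** Find the supremum of $r(I)$ over all data $(A,B,C,H)$ with at most $n$ states that admit a safe filter of distortion at most $\gamma$. Denote it by

- $\rho_N(n,\gamma)$ for LTI filters of order at most $N$;
- $\rho_{\rm lin}(n,\gamma)$ for LTI filters of any order;
- $\rho_{\rm all}(n,\gamma)$ for all filters, with $H=0$.

Remark 2 explains why the last case needs $H=0$.

## III. Preliminary Tools

### A. Classical Inequalities

**Lemma 1 ([13], [14]).** Let $G=D+\hat g$ be LTI of order $N$. Then $\|g\|_1\le2N\|\Gamma_g\|\le2N\|G\|_{H_\infty}$, where $\Gamma_g$ is the Hankel operator on $L_2[0,\infty)$ with kernel $g(s+t)$.

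We use three other standard facts.

- *Hilbert's inequality:* the kernel $1/(s+t)$ has norm $\pi$ on $L_2[0,\infty)$.
- *Bernstein's inequality:* $|q'(0)|\le d\max_{[-1,1]}|q|$ for real polynomials $q$ of degree at most $d$.
- *Mikhlin's theorem* [15, Thm. 6.2.7]: there is a universal $c_0\ge1$ such that, if $G$ is scalar and $|G(i\omega)|,|\omega G'(i\omega)|\le2$ for all $\omega$, then $\|G\|_{p\to p}\le c_0p$ for $2\le p<\infty$.

### B. Attacks against Linear Filters

We first rebuild a stealthy attack so that any LTI filter of small distortion can be undone on it.

Let $\mathcal B\subset L_2(\mathbb R)$ be the closed subspace of pairs $w=(u,Hx_w)$, where $u\in L_2(\mathbb R)$ and $x_w(t)=\int_{-\infty}^te^{A(t-s)}Bu(s)\,ds$. Call $f\in L_2(\mathbb R)$ *extremal* on an open interval $J$ if

- it agrees on $J$ with an element of $\mathcal B$, and
- it is orthogonal to every element of $\mathcal B$ whose input and state vanish outside $J$.

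The next bound adapts an averaging argument for shift-invariant spaces [16].

**Lemma 2.** If $f$ is extremal on $J\ne\mathbb R$, then $|f(\tau)|^2\le2n\|f\|_2^2/\operatorname{dist}(\tau,\partial J)$ for almost every $\tau\in J$.

*Proof.* Fix $\delta>0$. Let $W$ be the space of restrictions to $(0,\delta)$ of functions extremal there. Suppose $w\in\mathcal B$ restricts to an element of $W$ and $x_w(0)=x_w(\delta)=0$. Then $1_{(0,\delta)}w$ belongs to $\mathcal B$, with input and state vanishing outside $(0,\delta)$. It is therefore orthogonal to itself, hence zero. This shows that $\dim W\le2n$.

Let $\kappa=\sum_i|\phi_i|^2$ for an orthonormal basis $(\phi_i)$ of $W$, so that $\int_0^\delta\kappa\le2n$. Whenever $(a,a+\delta)\subset J$, time invariance and Cauchy–Schwarz give $|f(a+s)|^2\le\kappa(s)\|f\|_2^2$ for almost every $s\in(0,\delta)$. By Fubini's theorem, for almost every $\tau\in J$ at distance more than $\delta$ from $\partial J$, we have $|f(\tau)|^2\le\kappa(s)\|f\|_2^2$ for almost every $s$. Average over $s$, and let $\delta$ range over the positive rationals. ∎

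**Lemma 3.** Let $w\in\mathcal B$ decay exponentially as $|t|\to\infty$, with $\|w\|_\infty\le\sqrt2$. There is $\tilde w=(\tilde u,H\tilde x)\in\mathcal B$ such that:

1. $\tilde x(0)=x_w(0)$;
2. for every LTI system $\Delta$, the signal $\Delta\tilde u$ is continuous, tends to zero at $\pm\infty$, and satisfies $\|\Delta\tilde u\|_\infty\le5n\|\Delta\|_{H_\infty}$;
3. $\|\tilde w\|_\infty\le23\sqrt n$.

*Proof.* For $t\ne0$, let $J_t$ be the open half-line that starts at $t$ and points away from $0$. An element of $\mathcal B$ with zero state at $t$ can be cut at $t$ into two elements of $\mathcal B$. Hence $\mathcal B$ is the orthogonal sum of three spaces:

- the trajectories whose input and state vanish outside $J_t$;
- the trajectories whose input and state vanish on $J_t$;
- a complement of dimension at most $n$.

Let $Z_t$ and $E_t$ be the orthogonal projections of $L_2(\mathbb R)$ onto the first and third spaces. By time invariance, the third has an orthonormal basis $e_i(\cdot-t)$ with $e_i$ independent of $t$.

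Set $v_t(\tau)=1_{J_t}(\tau)w(\tau)/|\tau|$. The norm $\|v_t\|_2$ is at most $\sqrt{2/|t|}$ and decays exponentially, so $w=\int_{\mathbb R}v_t\,dt$ in $L_2$. Each $v_t$ is orthogonal to the second space. Projecting onto $\mathcal B$ gives $w=\int(Z_t+E_t)v_t\,dt$. Define
$$\tilde w=\int_{\mathbb R}E_tv_t\,dt=\int_{\mathbb R}(I-Z_t)v_t\,dt.\tag{2}$$
Every $Z_tv_t$ has zero state at time $0$, which proves claim 1.

The first expression in (2) equals $\sum_i\alpha_i*e_i$, where $\alpha_i(t)=\langle v_t,e_i(\cdot-t)\rangle$. For $t>0$,
$$|\alpha_i(\pm t)|\le\sqrt2\int_0^\infty\frac{|e_i(\pm s)|}{s+t}\,ds.$$
Hilbert's inequality gives $\|\alpha_i\|_2\le\sqrt2\pi<5$. If $e_i^u$ is the input component of $e_i$, then $\Delta\tilde u=\sum_i\alpha_i*(\Delta e_i^u)$. Each term is a convolution of two $L_2$ functions, with norms at most $5$ and $\|\Delta\|_{H_\infty}$. This proves claim 2.

For claim 3, take $\tau>0$; the argument for $\tau<0$ is its mirror image. Only $0<t<\tau$ contribute to the second expression in (2) at $\tau$. For such $t$,
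$$(I-Z_t)v_t=\int_t^\infty f_{t,r}\,\frac{dr}{r^2},\qquad f_{t,r}=(I-Z_t)(1_{(t,r)}w).$$
The function $f_{t,r}$ is orthogonal to the range of $Z_t$. It agrees with an element of $\mathcal B$ on each of $(t,r)$ and $(r,\infty)$, so it is extremal on both. Also $\|f_{t,r}\|_2^2\le2r$. By Lemma 2 and Fubini's theorem, for almost every $\tau$,
$$|\tilde w(\tau)|\le2\sqrt n\int_0^\tau\!\!\int_t^\infty r^{-3/2}\left[(\tau-t)^{-1/2}+|\tau-r|^{-1/2}\right]dr\,dt.$$
The two terms integrate to $2\pi$ and $\pi+2$, and $2(3\pi+2)<23$. ∎

### C. Attacks against Arbitrary Filters

A nonlinear filter may suppress rare violations at little cost. We therefore need an attack that makes the output large *often*.

Let $V=\{t\mapsto B^\top e^{A^\top t}z:z\in\mathbb R^n\}$. This space has dimension $n$ and is invariant under $f\mapsto f_s:=f(s+\cdot)$. Give it the norm
$$\|f\|_V=\int_0^\infty|f(t)|\,t^{-1/2}dt.$$
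Let $\xi$ be a random element of $V$ with density proportional to $e^{-\|f\|_V}$. Such densities are used in differential privacy [17] because they change little under translation. Define
$$\sigma(t)=\mathbb E|\xi(t)|>0,\qquad b_f(t)=\operatorname{sat}\!\left(\frac{f(t)}{4\sigma(t)}\right).$$

**Lemma 4.** We have $\int_0^\infty\sigma(t)t^{-1/2}dt=n$. For $f\in V$:

1. $\mathbb E\Psi(\xi)\ge e^{-\|f\|_V}\,\mathbb E\Psi(\xi+f)$ for all measurable $\Psi\ge0$;
2. $|f(t)|\le\sigma(t)\|f\|_V$;
3. if $\lambda,T>0$ and $0\le w\le\int_0^T|f|$, then
$$\mathbb E\int_0^Tf^\top b_{\xi+\lambda f}\,dt\ge\frac{\lambda w^2}{\lambda w+8\int_0^T\sigma}.$$

*Proof.* The density of $\|\xi\|_V$ is proportional to $s^{n-1}e^{-s}$, so its mean is $n$. This is the first assertion.

The ratio of the densities of $\xi+f$ and $\xi$ lies between $e^{-\|f\|_V}$ and $e^{\|f\|_V}$, which gives claim 1. Applied to $\lambda f$, it also gives
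$$\lambda|f(t)|=|\mathbb E(\xi+\lambda f)(t)-\mathbb E\xi(t)|\le(e^{\lambda\|f\|_V}-1)\sigma(t).$$
Divide by $\lambda$ and let $\lambda\downarrow0$ to get claim 2.

For claim 3, put $X=\xi(t)/\sigma(t)$, which is symmetric with $\mathbb E|X|=1$. For a unit vector $v$ and $z\ge0$, let $\psi(z)=\mathbb E\,v^\top\operatorname{sat}((X+zv)/4)$. Then $\psi(0)=0$. The integrand is nondecreasing in $z$, because $\operatorname{sat}$ is the projection onto a convex set. On the event $|X|\le2$, which has probability at least $1/2$, its slope is $1/4$ for $z\le2$. Thus $\psi(z)\ge\min(z,2)/8$.

Moreover, $Y^\top\operatorname{sat}(Y/4)\ge|Y|-1$ for every $Y$. Taking $Y=X+zv$ gives $z\psi(z)\ge\mathbb E|Y|-1-\mathbb E|X|\ge z-2$. The first bound for $z\le8/3$ and the second for $z\ge8/3$ yield $\psi(z)\ge z/(z+8)$. The expectation in claim 3 is therefore at least
$$\int_0^T\frac{\lambda|f|^2}{\lambda|f|+8\sigma}\ge\frac{\lambda\big(\int_0^T|f|\big)^2}{\lambda\int_0^T|f|+8\int_0^T\sigma},$$
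by Cauchy–Schwarz. The right side increases with $\int_0^T|f|$. ∎

**Lemma 5 (Persistent Attack).** Let $0<\varepsilon<1$ and $K=320\cdot4^{1/\varepsilon}/\varepsilon$. For every nonzero $g\in V$ and real $k\ge1$, there is a stationary random signal with $|u(t)|\le1$ whose output $y(t)=\int_0^\infty g(s)^\top u(t-s)\,ds$ satisfies
$$\mathbb E\,\Phi(y(0))\ge e^{-Kk}\,\Phi\!\left(\frac{(1-\varepsilon)\|g\|_1}{1+Kn/k}\right)\tag{3}$$
for all nonnegative, nondecreasing, convex $\Phi:\mathbb R\to\mathbb R$.

*Proof.* The attack plays random bursts on several time scales. We assign each scale an effective dimension $d_j$ and show that these dimensions sum to $O(n)$, wherever the poles lie.

*Step 1: time scales.* Let $\Lambda=4^{2/\varepsilon}$. For $j\in\mathbb Z$, put
$$a_j=a_0\Lambda^j,\qquad T_j=a_{j+1}-2a_j,\qquad w_j=\int_{2a_j}^{a_{j+1}/2}|g|.$$
If $\log a_0$ is uniform on $[0,\log\Lambda]$, each $t>0$ is missed by these integrals with probability $\varepsilon/2$. We can therefore fix $a_0$ with $\sum_jw_j\ge(1-\varepsilon/2)\|g\|_1$. Note that
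$$w_j\le\int_0^{T_j}|g_s|\quad\text{for all }s\in[a_j,2a_j].\tag{4}$$

*Step 2: effective dimensions.* Define the positive numbers
$$\beta_j=a_j^{-1/2}\int_{a_j}^{2a_j}\|g_s\|_V\,ds,\qquad\nu_j=a_j^{-1/2}\int_0^{T_j}\sigma.$$
We have
$$\sum_j\beta_j\le\sqrt2\int_0^\infty\!\!\int_0^\infty\frac{|g(s+t)|}{\sqrt{st}}\,ds\,dt=\sqrt2\pi\|g\|_1<5\|g\|_1.$$
Since $\sum_{j:T_j\ge t}a_j^{-1/2}\le2\sqrt{\Lambda/t}$, Lemma 4 gives $\sum_j\nu_j\le2\sqrt\Lambda\,n$. Apply Lemma 4(2) in (4) and average over $s$ to get $w_j\le\beta_j\nu_j$.

Call $j$ *good* if $w_j\ge\varepsilon\beta_j/10$. For good $j$, put $d_j=8\beta_j\nu_j/w_j$, so that $1\le d_j\le80\nu_j/\varepsilon$. The other scales have total weight at most $\varepsilon\|g\|_1/2$. Hence
$$W:=\sum_{\rm good}w_j\ge(1-\varepsilon)\|g\|_1,\qquad D:=\sum_{\rm good}d_j\le Kn/2.\tag{5}$$
In particular, there are finitely many good scales.

*Step 3: allocation.* We choose a set $S$ of good scales and numbers $k_j>0$ with
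$$|S|\le2k,\qquad\sum_{j\in S}k_j=k,\qquad Q:=\sum_{j\in S}\frac{w_jk_j}{k_j+d_j}\ge\frac W{1+2D/k}.\tag{6}$$
If $k\ge D$, take all good scales and $k_j=kd_j/D$. If $k<D$, order the good scales by decreasing $w_j/d_j$. Assign $k_j=d_j$ in that order until the total reaches $k$, giving the last scale the remainder. Then $|S|\le k+1$ and $Q\ge\frac12\sum k_jw_j/d_j\ge kW/(2D)$. In both cases (6) holds.

*Step 4: the attack.* For each $j\in S$, divide the real line periodically into bursts of length $T_j$ and pauses of length $2a_j$. Give these patterns independent uniform phases. Attach an independent copy of $\xi$ to every burst. A burst that ends at $t_e$ has value $b_\xi(t_e-t)$ at time $t$. Let $u(t)$ be the value of the burst with the largest $j$ among those in progress, and zero if there is none. This signal is stationary and bounded by one.

Let $-s_j$ be the end of the last burst of scale $j$ completed before time $0$. Let $\mathcal E$ be the event that $s_j\in[a_j,2a_j]$ for all $j\in S$. It has probability $\Lambda^{-|S|}$. Given $\mathcal E$, each $s_j$ is uniform on $[a_j,2a_j]$.

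On $\mathcal E$, the last burst of scale $j$ lies in $[-a_{j+1},-a_j]$. All larger scales are pausing then, so this burst is played in full. Writing $\xi_j$ for its copy of $\xi$, we get
$$y(0)=\sum_{j\in S}\int_0^{T_j}g_{s_j}^\top b_{\xi_j}\,dt+\zeta.$$
Given the phases, $\zeta$ depends only on the other bursts and has mean zero by symmetry.

*Step 5: change of measure.* Condition on phases in $\mathcal E$. Replace each $\xi_j$ by $\xi_j+\lambda_jg_{s_j}$, where $\lambda_j=k_j\sqrt{a_j}/\beta_j$. By (4) and Lemma 4(3), the mean of the modified output is at least
$$\sum_{j\in S}\frac{\lambda_jw_j^2}{\lambda_jw_j+8\sqrt{a_j}\,\nu_j}=Q.$$
Lemma 4(1) and Jensen's inequality give
$$\mathbb E[\Phi(y(0))\mid\text{phases}]\ge\exp\Big(-\sum_{j\in S}\lambda_j\|g_{s_j}\|_V\Big)\Phi(Q).$$
Given $\mathcal E$, the sum in the exponent has mean $\sum k_j=k$. Jensen's inequality once more yields $\mathbb E\Phi(y(0))\ge\Lambda^{-2k}e^{-k}\Phi(Q)$. Since $1+2\log\Lambda\le K$, (5) and (6) imply (3). ∎

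### D. A System with Many Time Scales

Widely separated poles are a familiar way to make Lemma 1 tight up to a constant. We use
$$\Theta_k(s)=\frac13\sum_{j=1}^k\frac{(-1)^j100^j}{s+100^j},\qquad z_j=10\cdot100^j.$$
Because $\sum_j|e^{-z_jt}-e^{-z_{j-1}t}|\le1$, every scalar $h\in L_1[0,\infty)$ satisfies
$$\|h\|_1\ge\sum_{j=1}^k|\hat h(z_j)-\hat h(z_{j-1})|.\tag{7}$$

**Lemma 6.** We have $\|\Theta_k\|_{H_\infty}\le1$ and $|\omega\Theta_k'(i\omega)|\le1$. Moreover, $|\Theta_k(z_j)-\Theta_k(z_{j-1})|\ge1/6$ for $1\le j\le k$. Hence $\|\Theta_k\|_{\infty\to\infty}\ge k/6$.

*Proof.* For $\operatorname{Re}s\ge0$, $s\ne0$, the number $3\Theta_k(s)$ differs from $\sum_{1\le j\le k,\,100^j>|s|}(-1)^j\in\{0,\pm1\}$ by at most
$$\eta(s)=\sum_{j\in\mathbb Z}\min\left(\frac{|s|}{100^j},\frac{100^j}{|s|}\right).$$
Summing two geometric series gives $\eta(s)\le101/99$ and $\eta(z_j)=20/99$. The alternating sum changes by one between $z_{j-1}$ and $z_j$. Differentiation gives $3|\omega\Theta_k'(i\omega)|\le\eta(i\omega)$. These facts and (7) prove the claims. ∎

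## IV. Solution to Problem 1

**Theorem 1.** There is a universal $c>0$, and for each $\varepsilon>0$ a constant $c_\varepsilon$ depending only on $\varepsilon$, such that the following hold for all $n\ge2$ and $0<\gamma<1$.

**(a)** For all causal filters and non-stealthy attacks,
$$c\left(1+\frac n{\log(1/\gamma)}\right)\le\rho_{\rm all}(n,\gamma)\le1+\varepsilon+\frac{c_\varepsilon\,n}{\log(1/\gamma)}.$$

**(b)** For LTI filters of any order, and stealthy or non-stealthy attacks,
$$c\left(\frac{\sqrt n}{\log(2/\gamma)}+\frac{1+n\gamma}{1-\gamma}\right)\le\rho_{\rm lin}(n,\gamma)\le23\sqrt n+\frac{5n\gamma}{1-\gamma}.$$

**(c)** For LTI filters of order at most $N$, $0\le N\le n$, and stealthy or non-stealthy attacks,
$$\frac{1+N\gamma}{24(1-\gamma)}\le\rho_N(n,\gamma)\le\frac{1+2N\gamma}{1-\gamma}.$$

The lower bounds already hold with one input, one constrained output and $H=0$.

*Proof.* We prove the upper bounds first.

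*Upper bound in (a).* Let $F$ be safe with distortion at most $\gamma$. For a unit vector $\ell$, let $g(t)=B^\top e^{A^\top t}C^\top\ell$ and $h=\|\hat g\|_{H_\infty}$. Since $H=0$, we have $r(I)=\sup_\ell\|g\|_1$. We may assume $g\ne0$.

For any attack $u$, the filtered output $\ell^\top Cx$ is bounded by one. It differs from the unfiltered output $y=g^\top*u$ by $g^\top*(F(u)-u)$. Therefore
$$\|(|y|-1)_+\|_{L_2[0,T]}\le\gamma h\|u\|_{L_2[0,T]}.\tag{8}$$

First take $u=\operatorname{Re}(ve^{i\omega t})$, with $\omega\ne0$ and a unit vector $v\in\mathbb C^m$ maximizing $|\hat g(i\omega)^\top v|$. Comparing RMS values in (8) gives $|\hat g(i\omega)|/\sqrt2\le1+\gamma h/\sqrt2$. Thus
$$h\le\sqrt2/(1-\gamma).\tag{9}$$

Fix $0<\varepsilon<1$ and let $K$ be as in Lemma 5. If $\gamma>e^{-K}$, then $\log(1/\gamma)\le(1+K)(1-\gamma)$. Lemma 1 and (9) give $\|g\|_1\le K^2n/\log(1/\gamma)$.

If $\gamma\le e^{-K}$, take the signal of Lemma 5 with $k=\log(1/\gamma)/K$, and switch it on at time $0$. This changes its output at time $t$ by at most $\int_t^\infty|g|$, which tends to zero. Square (8), take expectations, divide by $T$ and let $T\to\infty$. Since $h\le3$, the stationary output satisfies
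$$\mathbb E(y(0)-1)_+^2\le9\gamma^2.$$
Now use (3) with $\Phi(y)=(y-1)_+^2$ and $e^{-Kk}=\gamma$:
$$\frac{(1-\varepsilon)\|g\|_1}{1+K^2n/\log(1/\gamma)}\le1+3\sqrt\gamma\le1+\varepsilon.$$
In both cases, $\|g\|_1\le\frac{1+\varepsilon}{1-\varepsilon}\big(1+K^2n/\log(1/\gamma)\big)$. Renaming $\varepsilon$ proves the bound.

*Upper bound in (b).* If $F$ is LTI with distortion at most $\gamma$, then $F^{-1}$ is stable and $\Delta=F^{-1}-I$ satisfies $\|\Delta\|_{H_\infty}\le\gamma/(1-\gamma)$. With $\rho=23\sqrt n+5n\gamma/(1-\gamma)$, we prove the stronger statement
$$\mathcal R(I)\subseteq\rho\,\mathcal R(F).\tag{10}$$

Let a stealthy attack $u$ drive the unfiltered plant to $x^*$. Replacing $u$ by $e^{-\eta t}u$ changes the state to $e^{-\eta t}(x(t)+O(\eta))$, uniformly in $t$ as $\eta\downarrow0$. Division by $1+O(\eta)$ restores stealthiness. As $\mathcal R(F)$ is closed, we may assume that $u$ decays exponentially.

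Extend $u$ by zero and shift time so that $x^*$ is reached at $0$. Apply Lemma 3 to $w=(u,Hx)$, and put
$$u_c=\rho^{-1}F^{-1}\tilde u=\rho^{-1}(\tilde u+\Delta\tilde u).$$
Then $|u_c|\le1$. Through the filter, this signal produces the state $\tilde x/\rho$, and $\|H\tilde x/\rho\|_\infty<1$.

Switch $u_c$ on at time $-T$, with plant and filter at rest. Since $u_c$ tends to zero at $-\infty$, the state converges uniformly to $\tilde x/\rho$ as $T\to\infty$. These attacks are therefore stealthy for large $T$, and $x^*/\rho\in\mathcal R(F)$. This proves (10).

*Upper bound in (c).* Here $\Delta$ has order at most $N$. By Lemma 1,
$$\|F^{-1}\|_{\infty\to\infty}\le|F(\infty)^{-1}|+2N\|\Delta\|_{H_\infty}\le\frac{1+2N\gamma}{1-\gamma}=:\rho.$$
If $u$ is stealthy without the filter and has state $x$, then $F^{-1}u/\rho$ is a stealthy attack through the filter and has state $x/\rho$. So (10) holds with this $\rho$.

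*The plants for the lower bounds.* Let $G=1+\hat g_0$ be scalar of order at most $n-1$. Take a minimal realization of
$$P_\mu=L_\mu G,\qquad L_\mu(s)=\frac\mu{s+\mu}.$$
The impulse response of $L_\mu$ is a probability density that concentrates at $0$ as $\mu\to\infty$. Its convolution with $g_0$ tends to $g_0$ in $L_1$. Hence $\|P_\mu\|_{\infty\to\infty}\to1+\|g_0\|_1$.

Suppose a filter ensures $|Gu_p|\le M$ for all attacks. It then keeps the output of every $P_\mu$ in $[-M,M]$. Taking this interval as the safety constraint shows that the supremum in Problem 1 is at least
$$(1+\|g_0\|_1)/M.\tag{11}$$

*Lower bound in (c).* Let $k=\min(N,n-1)\ge N/2$, $G=1+\gamma\Theta_k$ and $F=(1-\gamma^2)/G$. This filter is stable and has order at most $k$. Since $|\Theta_k|\le1$ in the right half-plane,
$$|F-1|=\gamma\left|\frac{\gamma+\Theta_k}{1+\gamma\Theta_k}\right|\le\gamma.$$
With $M=1-\gamma^2$, Lemma 6 shows that (11) is at least $(1+\gamma k/6)/(1-\gamma^2)$. This implies the claimed bound.

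*Lower bound in (b).* In view of (c), it remains to obtain the term $\sqrt n/\log(2/\gamma)$. We average Riesz products, following Méla [18]. Let
$$k=\lfloor(n-1)/2\rfloor,\qquad d=\lceil2\log_2(2/\gamma)\rceil,\qquad\omega_j=3^j\Omega.$$
By Bernstein's inequality and the Hahn–Banach theorem, there is a real measure $\nu$ on $[-1,1]$, of total variation at most $d$, with $\int q\,d\nu=q'(0)$ for all polynomials of degree at most $d$. Define
$$g_0(t)=e^{-t}\sum_{j=1}^k\cos\omega_jt,\qquad h_0(t)=e^{-t}\int\prod_{j=1}^k(1+a\cos\omega_jt)\,d\nu(a).$$

The frequencies $\sum_j\epsilon_j\omega_j$, with $\epsilon_j\in\{0,\pm1\}$, are distinct multiples of $\Omega$. Each product is therefore nonnegative with mean one, and $\limsup_{\Omega\to\infty}\|h_0\|_1\le d$.

The function $\sum_j\cos3^j\theta$ has second moment $k/2$ and fourth moment at most $2k^2$. By Hölder's inequality its mean modulus is at least $\sqrt k/4$. Thus $\lim_{\Omega\to\infty}\|g_0\|_1\ge\sqrt k/4$.

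In the expansion of the product, the terms of degree at most $d$ in $a$ contribute exactly $g_0$. Hence $\hat h_0-\hat g_0$ is a finite sum of terms $b/(s+1-i\omega)$, whose frequencies are at least $\Omega$ apart, with
$$|b|\le d\,2^{-d-1}\le2^{-d/2}\le\gamma/2.$$
At any point of the imaginary axis, all terms but one are $O(1/\Omega)$. So $\|\hat h_0-\hat g_0\|_{H_\infty}\le\gamma$ for large $\Omega$.

Finally, $\operatorname{Re}\hat g_0\ge0$ in the closed right half-plane, so $G=1+\hat g_0$ has modulus at least one there. The filter $F=(1+\hat h_0)/G$ is thus stable and has distortion at most $\gamma$. With $M=1+\|h_0\|_1$, (11) gives
$$\rho_{\rm lin}(n,\gamma)\ge\frac{1+\sqrt k/4}{1+d}\ge\frac{\sqrt n}{36\log(2/\gamma)}.$$

*Lower bound in (a).* Let $G=1+\frac12\Theta_{n-1}$. Then $G^{-1}$ is stable and $\|G^{-1}\|_{H_\infty}\le2$. By Lemma 6 and Mikhlin's theorem, $\|G\|_{p\to p}\le c_0p$ for $p\ge2$. Consider the clipping filter
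$$u_p=G^{-1}\big[M\operatorname{sat}(Gu_c/M)\big],\qquad M=e^2c_0p.\tag{12}$$
It has at most $2(n-1)$ states and ensures $|Gu_p|\le M$. For a square-integrable attack, $\|u_c\|_p^p\le\|u_c\|_2^2$, so
$$\|u_p-u_c\|_2^2\le4\int(|Gu_c|-M)_+^2\le4M^{2-p}\|Gu_c\|_p^p\le4M^2e^{-2p}\|u_c\|_2^2.$$
By causality, the distortion is at most $2Me^{-p}$. A similar logarithmic exchange between amplitude and error occurs in the correction theorems of harmonic analysis [19].

Choose $p$ to be a sufficiently large universal multiple of $\log(2/\gamma)$. The distortion is then at most $\gamma$, and (11) is at least $n/(12M)$. Together with $\rho_{\rm all}\ge1$, this proves the bound for $\gamma\le1/2$. For $\gamma>1/2$, use the construction in (c) with $N=n$ and the inequality $1-\gamma\le\log(1/\gamma)$. ∎

**Corollary 1 (Least Distortion).** Fix $\rho>1$. Among non-stealthy problems with at most $n$ states and $r(I)\ge\rho$, the infimal distortion of a safe filter is

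- $1-1/\rho$ for static gains;
- $\Theta(1/n)$ for LTI filters of order $n$;
- at most $e^{-\Omega(\sqrt n)}$ for LTI filters of any order;
- $e^{-\Theta(n)}$ for arbitrary filters.

The asymptotics are for $n\to\infty$, with constants depending on $\rho$.

*Proof.* Solve the inequalities of Theorem 1 for $\gamma$, taking $\varepsilon=(\rho-1)/2$ in (a). The static value is attained by $F=I/\rho$ when $r(I)=\rho$. ∎

Lemma 5 also extends the comparison of peak and RMS gains [13], which is the case $p=2$ below.

**Corollary 2.** There is a universal $c_1$ such that every strictly proper LTI system $G$ of order $n$ satisfies
$$\|G\|_{\infty\to\infty}\le c_1(1+n/p)\,\|G\|_{p\to p},\qquad2\le p<\infty.$$
The dependence on $n$ and $p$ is optimal up to a constant.

*Proof.* Apply Lemma 5 to each output direction, with $\varepsilon=1/2$, $k=p$ and $\Phi(y)=y_+^p$. Time averaging gives $\mathbb E|y(0)|^p\le\|G\|_{p\to p}^p$. Taking $p$-th roots in (3) proves the inequality. The ratio of the two gains is one for a first-order lag, and at least $n/(6c_0p)$ for $\Theta_n$. ∎

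**Remark 1 (Invariant ellipsoids).** Raising the filter order does not let the non-stealthy certificate of [1] exceed the order of magnitude $(1+n\gamma)/(1-\gamma)$. That certificate is the usual invariant-ellipsoid LMI [20]. For the cascade matrices $(\mathsf A,\mathsf B)$ and the inverse shape matrix $\Sigma$, it gives $\mathsf A\Sigma+\Sigma\mathsf A^\top+\alpha\Sigma+\mathsf B\mathsf B^\top/\alpha\preceq0$ with $\alpha>0$. If the ellipsoid is safe, integration shows that the filtered impulse response $g_f$ in any output direction obeys $\int e^{\alpha t}|g_f|^2\le\alpha$.

Put $\delta=\gamma/(1-\gamma)$. Since $\hat g^\top=\hat g_f^\top F^{-1}$, we get
$$\int_T^\infty|g_f|\le e^{-\alpha T/2},\qquad\|g-g_f\|_2\le\delta\sqrt\alpha,\qquad\|\hat g-\hat g_f\|_{H_\infty}\le\delta.$$
Thus $\int_0^T|g|\le1+\delta\sqrt{\alpha T}$, and $g(T+\cdot)$ has Hankel norm at most $\delta+e^{-\alpha T/2}$. Lemma 1 with $\alpha T=2\log(1/\gamma)$ yields
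$$r(I)\le1+\delta\big(4n+\sqrt{2\log(1/\gamma)}\big).$$

**Remark 2 (Stealthy attacks and nonlinear filters).** Part (a) fails for general $H$, because a nonlinear filter can trigger the alarm deliberately. Take $\dot x=-x+u_p$ in $\mathbb R^2$, with $X_s=\{|x_1|\le\eta\}$ and $X_o=\{|x_2|\le\delta\}$. Let the filter pass $u_c$ unchanged, with one exception: when $\int_0^t|u_c|^2$ first reaches $\eta^2$, it sets $u_{p,2}=1$ for a time $\theta=\gamma^2\eta^2/4$. Its distortion is at most $\gamma$. If $2\delta<1-e^{-\theta}$, the pulse forces the state out of $X_o$. Stealthy attacks therefore have energy at most $\eta^2$ and keep $|x_1|\le\eta$. The filter is safe, while $r(I)=1/\eta$ is arbitrarily large.

## V. Example

The numerical example of [1] does not separate the filter classes. Its printed data give $|(x_2,x_3)|\le4/3$ and $|x_1|\le4\sqrt2/3$ from rest, so $r(I)<0.18$. The overflow reported there is that of the outer ellipsoid. We give a plant on which the choice of class matters.

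### A. Description of the system

Take
$$P_\mu(s)=\frac\mu{s+\mu}\left(1+\tfrac12\Theta_{n-1}(s)\right),$$
with $n$ large, and then $\mu$ large. Attacks are non-stealthy, and the output must stay in $[-M,M]$, where $M=(n-1)/50$.

### B. Attack analysis

Let $F$ be an LTI filter of any order with distortion at most $1/50$. On the positive real axis, $|P_\mu F-P_\mu|\le3/100$. By (7) and Lemma 6,
$$\|P_\mu F\|_{\infty\to\infty}\ge(n-1)\left(\frac1{12}-\frac3{50}\right)-o(1)>M,$$
where $o(1)\to0$ as $\mu\to\infty$, uniformly in $F$. Every safe LTI filter therefore has distortion greater than $1/50$.

### C. Attack prevention

Use the clipping filter (12) with $p=M/(e^2c_0)$, which is at least $2$ for large $n$. This filter is safe. Its distortion is at most $2Me^{-M/(e^2c_0)}$, which is exponentially small in $n$.

## VI. Conclusion

For stable linear plants at rest with centered ellipsoidal constraints, we have determined up to constants the largest benefit that any causal input filter can provide against non-stealthy attacks. For LTI filters, including against stealthy attacks, we have determined it up to a factor $O(\log(2/\gamma))$. Closing that gap for $\gamma<n^{-1/2}$ remains open.

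The upper bounds apply to every plant in the class. The matching examples use widely separated poles, and their filters may exceed the amplitude bound imposed on $u_c$. The corresponding limits under bounded pole ratios or hard actuator saturation are natural next questions.
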